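\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Gnk}{\mathcal G_{n,k}}
\newcommand{\PP}{\mathbb P_\theta}

\title{A short proof that stable degeneracy-restricted ERGMs\\ are non-degenerate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential random graph models can put nearly all of their mass on a few graphs. Karwa, Petrovi\'c and Baji\'c address this by restricting the support to graphs of bounded degeneracy. Their main theorem says that such a model does not concentrate on its approximate modes, provided its sufficient statistics are stable and these modes number at most a constant times the square root of the support size.

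We prove this theorem in a few lines, without the graph enumeration on which the original proof rests. The conclusion is stronger: the probability of the modes tends to zero, and the square root can be replaced by any power less than one. We also give direct proofs, in sharper form, of the accompanying results on support size and stability, and apply them to the edge-triangle model.
\end{abstract}

\section{Introduction}

Exponential random graph models, or ERGMs, describe a network through statistics such as its edge and triangle counts. Their tendency to concentrate on a small set of unrealistic graphs, called model degeneracy, is studied by \citet{Handcock} and \citet{RFZ}. \citet{Schweinberger} traced it to \emph{unstable} statistics, whose values are too large for the size of the sample space. \citet{KNV} extended his analysis to general discrete models, measuring instability by the log-ratio of the largest probability to the smallest.

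\citet{KPB}, henceforth KPB, proved a result in the converse direction for models supported on sparse graphs. Their notion of sparsity is also called degeneracy.

\begin{definition}[\citealp{LW}]
A graph is \emph{$k$-degenerate} if each of its non-empty subgraphs has a vertex of degree at most $k$. We write $\Gnk$ for the set of simple $k$-degenerate graphs on $\{1,\dots,n\}$, and $S=S_k(n)=|\Gnk|$.
\end{definition}

We assume $1\le k\le n-1$, since $k=0$ leaves only one graph. A graph is $k$-degenerate exactly when its vertices can be ordered so that, for every $v$, the set $B(v)$ of earlier neighbors of $v$ has size at most $k$. To find such an ordering, repeatedly delete a vertex of degree at most $k$ and reverse the order of deletion. For the converse, look at the last vertex of a subgraph.

\begin{definition}[KPB]
The \emph{degeneracy-restricted ERGM}, or \emph{DERGM}, with statistics $t=(t_1,\dots,t_d)$ and parameter $\theta\in\mathbb R^d$ is the distribution on $\Gnk$ given by
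\[
\PP(g)=\frac{\exp(\theta^Tt(g))}{c_k(\theta)},\qquad
c_k(\theta)=\sum_{h\in\Gnk}\exp(\theta^Tt(h)).
\]
\end{definition}

The main theorem of KPB, their Theorem 3, derives non-degeneracy from stability. Its proof compares the mass of the modes with that of their complement, converts the resulting bounds to the scale $n\log n$, and balances the constants. The conversion uses both halves of their estimate $\log S=\Theta(n\log n)$. That estimate depends in turn on the enumeration of well-ordered graphs by \citet{BKW} and on an extremal result for shell sequences from \citet{KPPSW}. We know of no other proof.

We keep one elementary idea from that proof, the comparison of the largest and smallest probabilities, and remove the rest. Both hypotheses of the theorem are expressed in terms of $S$, so there is no need to know how large $S$ is. Stability says that each graph has probability at most $S^{-1+o(1)}$, and a union bound finishes the proof.

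The paper is organized as follows. Section~\ref{sec:main} contains the entire proof of the main theorem and needs only the definitions. Sections~\ref{sec:support} and~\ref{sec:stable} give short proofs of the other two theorems of KPB, which serve here only to check the hypotheses in examples. Section~\ref{sec:triangle} treats the edge-triangle model. Theorems 1--3, Proposition 1 and Corollary 1 are numbered as their counterparts in KPB.

\section{Stability and non-degeneracy of DERGMs}

\paragraph{Order notation.}
Limits are taken as $n\to\infty$, and logarithms are natural. The symbols $O$, $o$ and $\Theta$ have their usual meanings, and $x\sim y$ means $x/y\to1$.

\subsection{Size of the support}\label{sec:support}

We count graphs through their sets $B(v)$. Choosing these sets one vertex at a time is standard; see \citet{BKW}, \citet{ABL} and \citet{Dong}.

\begin{theorem}[Support size]\label{thm:support}
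For $1\le k\le n-1$,
\[
\Big(\frac{n}{3k}\Big)^{kn}\le S_k(n)\le n^{kn}.
\]
Hence $\log S_k(n)\sim kn\log n$ whenever $k=n^{o(1)}$, and in particular $\log S_k(n)=\Theta(n\log n)$ for fixed $k$. At the other extreme, $\log S_{n-1}(n)=\binom n2\log2$.
\end{theorem}

\begin{proof}
Write each $B(v)$ as a list of $k$ labels, padding with $v$ if necessary. These $kn$ labels determine the graph, which gives the upper bound.

For the lower bound, for each $i$ split $\{1,\dots,i-1\}$ into $k$ classes of size at least $\lfloor(i-1)/k\rfloor$, and join $i$ to at most one vertex of each class. There are at least $(\lfloor(i-1)/k\rfloor+1)^k\ge(i/k)^k$ choices at $i$. Different choices give different graphs in $\Gnk$, so $S\ge(n!/k^n)^k$, and $n!\ge(n/3)^n$. Finally, every graph on $n$ vertices is $(n-1)$-degenerate.
\end{proof}

\subsection{Stable sufficient statistics}\label{sec:stable}

\begin{definition}[Stability]\label{def:stable}
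The vector $t$ is \emph{stable} if $\max_{g\in\Gnk}|t_j(g)|=o(\log S)$ for every $j$.
\end{definition}

For non-negative statistics, including all subgraph counts, this is exactly the definition of KPB. They omit the absolute value, but for signed statistics their theorem would be false without a two-sided bound; see Remark~\ref{rmk:sign}.

Let $e(g)$ and $\triangle(g)$ be the numbers of edges and triangles of $g$. Their maxima follow from the usual count of cliques by their last vertex; compare \citet{Wood}.

\begin{proposition}\label{prop:max}
The maxima over $\Gnk$ are
\[
\max e(g)=\binom k2+(n-k)k\le kn,\qquad
\max\triangle(g)=\binom k3+(n-k)\binom k2\le\frac{k^2n}{2}.
\]
\end{proposition}

\begin{proof}
The first $k$ vertices span at most $\binom kr$ cliques of size $r$. Each later vertex is the last vertex of at most $\binom k{r-1}$ such cliques. Equality holds throughout when the first $k$ vertices form a clique and every later vertex is joined to exactly these $k$. Take $r=2,3$.
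\end{proof}

KPB prove stability of the edge-triangle model for $k=o(\sqrt{\log n})$. Keeping the factor $k$ in Theorem~\ref{thm:support} gives the exact range.

\begin{theorem}[Edges and triangles]\label{thm:stable}
The vector $(e,\triangle)$ is stable if and only if $k=o(\log n)$.
\end{theorem}

\begin{proof}
If $k=o(\log n)$, both maxima are $o(kn\log n)=o(\log S)$. Conversely, $\max\triangle=\binom k2\big(n-\frac{2k+2}3\big)\ge\binom k2\frac n3$ and $\log S\le kn\log n$. Their ratio is at least $(k-1)/(6\log n)$.
\end{proof}

\subsection{Non-degeneracy}\label{sec:main}

For fixed $0<\epsilon<1$, the set of \emph{$\epsilon$-modes} is
\[
M=M_{\epsilon,k}(\theta)=\Big\{g\in\Gnk:\ \PP(g)>(1-\epsilon)\max_{h\in\Gnk}\PP(h)\Big\}.
\]
The model is \emph{asymptotically non-(near)-degenerate} at $\theta$ if $\limsup\PP(M)<1$ for each $\epsilon$. We treat each $\epsilon$ separately. Put
\[
R=\max_{g\in\Gnk}\theta^Tt(g)-\min_{g\in\Gnk}\theta^Tt(g).
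\]
This is the log-ratio of extremal probabilities of \citet{KNV}.

\begin{theorem}[Stable DERGMs are non-degenerate]\label{thm:main}
Fix $k$ and $\theta$, and let $t$ be stable. Suppose that $|M|<c\sqrt S$ for some constant $c$ and all large $n$. Then
\[
\PP(M)\le S^{-1/2+o(1)}\longrightarrow0 .
\]
In particular, the DERGM is asymptotically non-(near)-degenerate at $\theta$.
\end{theorem}

\begin{proof}
The least likely graph in $\Gnk$ has probability at most $1/S$, and no graph is more than $\exp(R)$ times as likely. So for every $A\subseteq\Gnk$,
\begin{equation}\label{eq:key}
\PP(A)\le\frac{|A|\exp(R)}{S}.
\end{equation}
By stability, $R\le2\sum_j|\theta_j|\max_g|t_j(g)|=o(\log S)$, that is, $\exp(R)=S^{o(1)}$. Also $S\ge2^{n-1}\to\infty$, since every subgraph of a star is $1$-degenerate. Taking $A=M$ in \eqref{eq:key} proves the theorem.
\end{proof}

\begin{remark}\label{rmk:general}
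Inequality \eqref{eq:key} holds for each $n$, so $k$ and $\theta$ may depend on $n$. Whenever $R=o(\log S)$ and $|M|\le S^{\alpha+o(1)}$ for a fixed $\alpha<1$, it gives $\PP(M)\le S^{\alpha-1+o(1)}\to0$. Some bound on $|M|$ is needed, because at $\theta=0$ every graph is a mode.
\end{remark}

\begin{remark}\label{rmk:sign}
An upper bound on a signed statistic is not enough. Take $t(g)=-n\,e(g)$ and $\theta=1$, so that $\max t=0$. For large $n$ the empty graph is the only $\epsilon$-mode, and its probability is at least $(1+\exp(-n))^{-\binom n2}\to1$. The proof of KPB first translates $\min\theta^Tt$ to zero and then bounds the maximum by $o(\log S)$. The hypothesis it uses is therefore $R=o(\log S)$, which Remark~\ref{rmk:general} covers in full.
\end{remark}

\section{Non-degeneracy of the edge-triangle DERGM}\label{sec:triangle}

This section gives two applications, neither of which is needed for the main theorem. Throughout, $t=(e,\triangle)$ and $\theta=(\theta_1,\theta_2)$.

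\subsection{Growing parameters}

The next statement is Corollary 1 of KPB, with the conclusion strengthened to a zero limit.

\begin{corollary}\label{cor:growing}
If $k=o(\sqrt{\log n})$, $|\theta|_1=o(\log n)$ and $|M|=O(\sqrt S)$, then $\PP(M)\to0$.
\end{corollary}

If either $k$ or $\theta$ is bounded, this is immediate from Remark~\ref{rmk:general}, because $R\le|\theta|_1k^2n=o(kn\log n)$. When both grow, more is needed. The argument of KPB uses $|\theta|_1k^2=o(\log n)$, which does not follow from the hypotheses, so we supply a proof for the whole range.

A \emph{$k$-tree} is a graph built from a $(k+1)$-clique by repeatedly joining a new vertex to a $k$-clique. \citet{BP} proved that the number of $k$-trees on $n$ labeled vertices is
\[
\tau_n=\binom nk\big(k(n-k)+1\big)^{n-k-2}.
\]
With $x=k(n-k-1)+1$ and $n\ge 2k+3$, this gives
\begin{equation}\label{eq:ratio}
\frac{\tau_n}{\tau_{n-1}}=\frac n{n-k}\,(x+k)\Big(1+\frac kx\Big)^{n-k-3}\le6kn .
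\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
Recall that $\log S\sim kn\log n$. We split the values of $n$ into two subsequences.

\emph{Case 1: $k\theta_2\le\frac12\log n$.}
By Proposition~\ref{prop:max}, every weight $\exp(\theta^Tt(g))$ is at most $S^{1/4+o(1)}$. Fix $k$ disjoint sets of $\lfloor n/(10k)\rfloor$ vertices, and join each remaining vertex to one vertex of each set. This produces at least $\lfloor n/(10k)\rfloor^{9kn/10}=S^{9/10-o(1)}$ triangle-free graphs in $\Gnk$. Each has weight at least $\exp(-|\theta_1|kn)=S^{-o(1)}$. Hence $\PP(M)\le S^{1/2+1/4-9/10+o(1)}\to0$.

\emph{Case 2: $k\theta_2>\frac12\log n$.}
Here $k\to\infty$, $\theta_2\to\infty$ and $|\theta_1|=o(k\theta_2)$. Let $a$ and $b$ be the amounts by which $e(g)$ and $\triangle(g)$ fall short of their maxima. Among the first $k+1$ vertices, each missing edge lies in $k-1$ triples, and each triple has at most three missing edges. A later vertex with $j$ earlier neighbors loses $k-j$ edges and at least $\binom k2-\binom j2\ge(k-j)(k-1)/2$ triangles. Thus $b\ge(k-1)a/3$, and so $\theta_1a+\theta_2b\ge\theta_2b/2$ for large $n$. Since $\theta_2\to\infty$, the $\epsilon$-modes are eventually just the graphs with $a=b=0$, which are the $k$-trees.

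Now choose a vertex $v$ and a $k$-tree on the other $n-1$ vertices, and join $v$ to a $k$-set with exactly one non-adjacent pair. There are at least $n-k-2$ such sets. Indeed, for each vertex $w$ of the $k$-tree after the first $k+1$, the clique $B(w)$ extends to a $(k+1)$-clique by some vertex $u$ earlier than $w$. Take $w$, $u$ and $k-2$ vertices of $B(w)$; these sets have different last vertices.

The resulting graph lies in $\Gnk$ and has $a=0$ and $b=1$. It determines all of our choices, since $v$ is its only vertex in no $(k+1)$-clique. By \eqref{eq:ratio},
\[
\PP(M)\le\frac{\tau_n\exp(\theta_2)}{n(n-k-2)\tau_{n-1}}
\le\frac{6k\exp(\theta_2)}{n-k-2}=n^{-1+o(1)}.\qedhere
\]
\end{proof}

\subsection{Removing the assumption on the modes}

KPB describe their assumption on $|M|$ as strong. When the triangle parameter is positive, as it is in all of their fitted models, the weaker assumption of Remark~\ref{rmk:general} holds automatically.

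\begin{corollary}
Fix $k\ge2$, $\theta_1\in\mathbb R$ and $\theta_2>0$. Then $\PP(M)\le S^{-1+1/k+o(1)}\to0$.
\end{corollary}

\begin{proof}
Let $f(j)=\theta_1j+\theta_2\binom j2$, and let $r$ maximize $f$ on $\{0,\dots,k\}$. If $m(v)$ is the number of non-adjacent pairs in $B(v)$, then
\[
\theta^Tt(g)=\sum_v\big(f(|B(v)|)-\theta_2m(v)\big)\le nf(r)-\theta_2\sum_vm(v).
\]
An $r$-clique joined to $n-r$ independent vertices attains $nf(r)-O(1)$. So in an $\epsilon$-mode, all but $O(1)$ of the sets $B(v)$ are cliques.

Record the exceptional vertices and their sets in full, in $n^{O(1)}$ ways. For any other $v$, record $v$ itself if $B(v)$ is empty. Otherwise record the last vertex $p$ of $B(v)$, and $k$ bits that select $B(v)\setminus\{p\}$ from $B(p)$, listed by increasing label. The pointers $v\mapsto p$ lead to earlier vertices and so form no cycle. The record therefore determines every $B(v)$ recursively, without knowledge of the ordering. Thus $|M|\le n^{O(1)}(2^kn)^n=S^{1/k+o(1)}$ by Theorem~\ref{thm:support}. Apply Theorem~\ref{thm:stable} and Remark~\ref{rmk:general}.
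\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses nothing about $\Gnk$ except that it is finite and its size tends to infinity. The implication from stability to non-degeneracy therefore holds for any support restriction with these two properties, including restrictions on directed graphs.

Graph degeneracy matters when one checks the hypotheses. For fixed $k$, it makes clique counts linear in $n$, while $\log S$ has order $n\log n$. It does not stabilize every subgraph count: a star is $1$-degenerate and has $\binom{n-1}2$ two-stars, so the two-star count remains unstable.

\end{document}
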